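# Vehicle Sequencing at Signal-Free Intersections: Sharp Guarantees Against Clairvoyant Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected vehicles announce themselves before they reach a signal-free intersection, so the crossing sequence can be optimized in advance. We determine how much such foresight can gain over the min-switchover (MS) policy, which uses none. We consider $m$ mutually conflicting traffic classes, switchover times that depend only on the class being entered, and arbitrary arrivals. For two classes, the cumulative discharge of MS never lags that of any schedule by more than $S$, the sum of the switchover times. Its work-weighted mean delay is therefore within $S$ of the clairvoyant optimum, and no deterministic policy with finite preview has a smaller guarantee. For three or more classes and $n$ identical vehicles, the best such guarantee has order $\sqrt n$. For the peak workload, the optimal deterministic competitive ratio is exactly $m-1$, attained by MS with switches to the longest queue. For identical vehicles and equal switchover times, the optimal randomized ratio has order $\sqrt m$, allowing an additive $O(\log^2 n)$ term. For two Poisson streams, we locate the clairvoyant optimal mean workload in a closed-form interval of length less than $S$ at every stable demand.

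## 1. Introduction

At a signal-free intersection, a road-side unit learns of each vehicle when it enters the approaching zone and assigns it a crossing time. Two consecutive vehicles need a longer headway if they come from different directions. The crossing sequence therefore determines how much time is lost to switchovers.

Cheng, Tang, Yang and Jin [1] modeled a two-class intersection as a piecewise-deterministic Markov process (PDMP) and compared three sequencing policies. The best was min-switchover (MS), which clears one class before turning to the other. In the PDMP, however, a vehicle appears only when it could reach the crossing zone, so the advance notice is discarded. A scheduler that keeps this information can, for instance, leave the intersection idle for a platoon that is about to arrive. Two questions follow:

1. How much can any schedule gain over MS, even with complete knowledge of the future? (Value of foresight)
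2. Does the answer survive when there are more than two classes? (Number of classes)

In this paper, we answer both by comparing schedules on a single, arbitrary arrival sequence.

Some related work is as follows. Intersections have been treated as polling systems in [2], [3], where MS is called exhaustive service. Timmerman and Boon [3] observed that it appears close to optimal for mean delay. Levy, Sidi and Boxma [4] proved that exhaustive service minimizes the workload pathwise among non-idling disciplines with a common order of visits. Hofri and Ross [5] and Liu, Nain and Towsley [6] studied the structure of optimal non-anticipating policies, and Reiman and Wein [7] studied two queues through heavy-traffic approximations. These results do not bound the gain of a schedule that idles in anticipation of arrivals. The policy-independent lower bound in [1] omits switchovers altogether.

For arbitrary arrivals, the guarantees we know of are multiplicative. Xu and Gautam [8] showed that cyclic exhaustive service is $(m+1)$-competitive for the sum of completion times when job sizes are comparable. Completion times are measured from time zero, so this says little about delay. For the maximum flow time, Divakaran and Saks [9] gave an $O(1)$-competitive algorithm. For the same objective, Mäcker et al. [10] showed that the best greedy-like rule is $\Theta(\sqrt n)$-competitive on $n$ jobs, and that a constant ratio is possible with two classes. Their lower bound uses a number of classes that grows with $n$. To our knowledge, the following question has not been considered:

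*Is an online policy within an additive constant of every schedule, at every time, on every arrival sequence?*

Our main result (Theorem 1) shows that for deterministic policies the answer is yes with two classes and no with three or more. The upper bounds come from charging each switchover of MS to time that the competing schedule also loses. The lower bounds come from streams of platoons on which a clairvoyant schedule saves switchovers at a steady rate.

Throughout, the classes are mutually conflicting and a switchover time depends only on the class being entered. The contributions are:

1. For two classes, a pathwise additive guarantee for MS, whose constant is optimal among deterministic policies with finite preview.
2. For $m\ge3$ classes, the exact deterministic competitive ratio $m-1$ for the peak workload, and the order $\sqrt n$ of the optimal deterministic excess delay for identical vehicles.
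3. For identical vehicles and equal switchover times, the order $\sqrt m$ of the optimal randomized ratio.
4. For two Poisson streams, a closed-form estimate of the clairvoyant optimum whose error stays bounded as demand approaches capacity.

Section 2 sets up the model. Section 3 states the results and proves all of them except the randomized upper bound, which is the subject of Section 4. Section 5 concludes.

## 2. Modeling and Formulation

### 2.1 Sample-path model

There are $m\ge2$ classes. An *input* is a list of $n$ vehicles in order of arrival. Vehicle $v$ has a class $k(v)$, a crossing time $R_v$, and an arrival time $a_v\ge0$, which is the virtual arrival time of [1]. Let $\theta_{jk}$ be the minimal headway when class $k$ follows class $j$. Define the *work* of $v$ and the *switchover time* into class $k$ by
$$
w_v=\theta_{k(v)k(v)}+R_v>0,\qquad s_k=\theta_{jk}-\theta_{kk}\quad(j\ne k).
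$$
We assume that $s_k$ is positive and independent of $j$. Independence of $j$ is automatic when $m=2$. Put $S=\sum_k s_k$, so that for two classes
$$
S=\theta_{12}+\theta_{21}-\theta_{11}-\theta_{22}.
$$
We write $s_{\min}$ and $s_{\max}$ for the extreme values of $s_k$. Vehicles are *identical* if all have the same fixed work $w$.

A *schedule* $\pi$ serves each vehicle $v$ during an interval $[b_v,b_v+w_v)$ with $b_v\ge a_v$. Vehicles of one class keep their order. If $v$ directly follows $v'$, then
$$
b_v\ge b_{v'}+w_{v'}+s_{k(v)}\,\mathbb I\{k(v)\ne k(v')\}.
$$
By convention, a fictitious class-1 vehicle finishes at time $0$. A *run* is a maximal sequence of consecutively served vehicles of one class. A schedule may idle at will, and a switchover may elapse before the next vehicle arrives.

Let $A_k(t)$ be the class-$k$ work arriving in $[0,t]$, and let $B_k^\pi(t)$ be the time that $\pi$ spends serving class $k$ in $[0,t]$. The class-$k$ *workload* is
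$$
W_k^\pi(t)=A_k(t)-B_k^\pi(t).
$$
We drop the subscript for sums over classes. Thus $W^\pi$ is the aggregate state $\|X\|_1$ of [1] without the pending switchover times. The *lost time* $\ell^\pi(t)=t-B^\pi(t)$ is nondecreasing.

### 2.2 Sequencing policies

A *deterministic policy with preview* $\tau<\infty$ assigns a schedule to every input, in such a way that the starts in $[0,t]$ depend only on the vehicles with $a_v\le t+\tau$. In practice, $\tau$ is the time needed to traverse the approaching zone. A *randomized* policy may also use random choices. The input is fixed before these are drawn.

**MS** uses no preview and operates in *visits*. Visit $i$ begins at the first time $t_i$, at or after the end of the previous visit, at which the workload is positive. It selects a class $k_i$ of largest workload and pauses for a time $\sigma_i$. It then serves that class until the first time $e_i$ with $W_{k_i}(e_i)=0$.

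In the PDMP, $\sigma_i=s_{k_i}$ if the class changes and $\sigma_i=0$ otherwise. Our proofs allow any feasible $\sigma_i\le s_{k_i}$, so preceding idle time may be credited toward a switchover. For $m=2$ this is the MS policy of [1]. For $m\ge3$ it is the clear-the-largest-work rule of Perkins and Kumar [11].

For $m=2$ we also use **cyclic MS**. It starts at time $0$ and alternates between the classes, with $t_{i+1}=e_i$ and $\sigma_i=s_{k_i}$, even when the system is empty.

### 2.3 Performance metrics

The *mean delay* and the *peak workload* of a schedule are
$$
\overline D^\pi=\frac{\sum_v w_v(b_v-a_v)}{\sum_v w_v},\qquad H^\pi=\sup_t W^\pi(t).
$$
The delay is weighted by work. For identical vehicles it is the ordinary average. Integrating the contribution of each vehicle gives
$$
\int_0^\infty W^\pi(t)\,dt=\overline D^\pi\sum_v w_v+\frac12\sum_v w_v^2. \tag{1}
$$

Let $\overline D^*$ and $H^*$ be the minima over all schedules for the given input. These are the *clairvoyant* optima. The *regret* of a policy is $\overline D-\overline D^*$. A policy is *$c$-competitive* if
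$$
\mathrm E[H]\le cH^*+C\log^2(2n)
$$
on all inputs under consideration, with $C$ independent of the input. Only our randomized policy needs the logarithm. Allowing it makes the lower bounds stronger.

## 3. Analytical performance guarantees

The main result is as follows.

**Theorem 1.** *Consider the intersection of Section 2.1.*

*(i) Let $m=2$. For every input and every schedule $\pi$, MS and cyclic MS satisfy*
$$
B^{\rm MS}(t+S)\ge B^\pi(t)\qquad\text{for all }t\ge0. \tag{2}
$$
*Consequently,*
$$
W^{\rm MS}(t)\le W^\pi(t)+S,\qquad \overline D^{\rm MS}\le\overline D^*+S. \tag{3}
$$
*Furthermore, for every deterministic policy with finite preview, the supremum of the regret over inputs of identical vehicles is at least $S$.*

*(ii) Let $m\ge3$. For every input, every schedule $\pi$ and every $t\ge 0$,*
$$
W^{\rm MS}(t)\le W^\pi(t)+(m-2)\sup_{u\le t}\max_k W_k^\pi(u)+S. \tag{4}
$$
*In particular, $H^{\rm MS}\le(m-1)H^*+S$. Even for identical vehicles, no deterministic policy with finite preview is $c$-competitive with $c<m-1$. On $n$ identical vehicles, with the other parameters fixed, the worst-case regret is $\Omega(\sqrt n)$ for every such policy and $O(\sqrt n)$ for MS.*

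*(iii) Let the vehicles be identical and let $s_k=s$ for all $k$. There is a randomized policy without preview such that*
$$
\mathrm E[H]\le320\lceil\sqrt m\,\rceil H^*+C_0\,ms\log^2(2n), \tag{5}
$$
*where $C_0$ is an absolute constant. No randomized policy with finite preview is $c$-competitive with $c<\sqrt m/8-1$.*

For identical vehicles, (2) says that the $j$th crossing under MS ends at most $S$ after the $j$th crossing under any schedule, for every $j$. The competing schedule may be chosen separately for each $j$. The statement compares positions in the crossing sequence and does not bound the delay of an individual vehicle.

Part (i) applies directly to the stochastic setting of [1]. Let the two classes arrive as independent Poisson processes of rates $\lambda_1,\lambda_2$. Let the crossing times be i.i.d. and independent of the arrivals, with mean $\bar R$ and finite variance $\sigma_R^2$. Define $\rho_k=\lambda_k(\theta_{kk}+\bar R)$, $\rho=\rho_1+\rho_2$, and
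$$
V=\frac12\sum_{k=1}^2\lambda_k\big((\theta_{kk}+\bar R)^2+\sigma_R^2\big),\qquad
W^\circ=\frac{V+S\rho_1\rho_2}{1-\rho}.
$$

**Corollary 1.** *If $\rho<1$, then almost surely every schedule, even one depending on the entire future, satisfies*
$$
\liminf_{T\to\infty}\frac1T\int_0^T W^\pi(t)\,dt\ \ge\ W^\circ-\frac{\rho S}2 .
$$
*Cyclic MS has time-average workload $W^\circ+\rho S/2$. For MS, the upper limit of the time average is at most $W^\circ+3\rho S/2$.*

Section 3.1 illustrates these results and Section 3.2 proves them.

### 3.1 Numerical example

Take the parameters of [1], with times in seconds: $\theta_{11}=\theta_{22}=0.5$, $\theta_{12}=\theta_{21}=1$, $\bar R=0.5$ and $\sigma_R^2=0.1$. Then $S=1$. No sequencing algorithm can reduce the mean delay of MS by more than one second, whatever the traffic and however long the approaching zone.

Table 1 evaluates Corollary 1 for balanced demand. For comparison it lists the workload $V/(1-\rho)$ of the M/G/1 queue without switchovers, which is the relaxation behind the lower bound in [1]. The new lower bound is the larger one when $\rho>2/3$. Its distance from the optimum stays below one second, whereas the error of the relaxation diverges.

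| $\rho$ | M/G/1 relaxation | Lower bound of Corollary 1 | Cyclic MS |
|---|---|---|---|
| 0.50 | 0.550 | 0.425 | 0.925 |
| 0.80 | 2.200 | 2.600 | 3.400 |
| 0.90 | 4.950 | 6.525 | 7.425 |
| 0.98 | 26.950 | 38.465 | 39.445 |

*Table 1. Time-average workload in seconds.*

A single sample path shows how the second can be lost. Let $w=1$. One class-2 vehicle arrives at time $0$, and a long class-1 platoon arrives at times $\epsilon,1+\epsilon,2+\epsilon,\dots$. MS switches twice and starts vehicles at times $0.5,2,3,\dots$. A schedule that waits for the platoon starts vehicles at times $\epsilon,1+\epsilon,2+\epsilon,\dots$ and leads by $1-\epsilon$.

By Theorem 1(i), repeating this pattern cannot push the lead beyond one second. Intuitively, once MS is behind, its queues are longer, so it switches no more often than its competitor.

### 3.2 Proof of Theorem 1

#### 3.2.1 Guarantees for MS

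Here, quantities without a superscript refer to MS or cyclic MS. Fix a schedule $\pi$. We allow $\pi$ to be *stopped* at an arbitrary time, after which it serves nothing. Define its *lead* by
$$
Y_k(t)=B_k^\pi(t)-B_k(t)=W_k(t)-W_k^\pi(t),\qquad Y=\sum_kY_k=\ell-\ell^\pi .
$$
Let $L_k(u,t)$ be the amount of time in $[u,t]$ at which $\pi$ is not serving and the next class it serves is $k$. Put $L=\sum_kL_k$. Time after the last service of $\pi$ is not counted in $L$.

Call visit $i$ an *anchor* if $Y_{k_i}(t_i)\le0$. If visit $i$ is the first visit, or if $t_i>e_{i-1}$, then MS has served all work that arrived before $t_i$. In that case $Y_k(t_i)\le0$ for every $k$, and the visit is an anchor.

**Lemma 1.** *Let $t\in[t_j,e_j]$, and let $i\le j$ be the last anchor. Then*
$$
\ell(t)-\ell(t_i)\le L(t_i,t)+S-Y_{k_i}(t_i), \tag{6}
$$
$$
Y(t_i)-Y_{k_i}(t_i)\le(m-2)\,W^\pi_{k_i}(t_i). \tag{7}
$$

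*Proof.* Visits $i,\dots,j$ follow one another without a break, so
$$
\ell(t)-\ell(t_i)\le\sigma_i+\dots+\sigma_j .
$$
Let $p<q$ be successive visits to the same class $k$ in this range. We have $Y_k(e_p)\le0$, because MS has just cleared class $k$. We have $Y_k(t_q)>0$, because $q$ is not an anchor. Hence $\pi$ serves class $k$ at some time $u\in(e_p,t_q)$. There are two cases.

- Suppose $\pi$ serves another class at some time in $[t_p,u]$. Then it switches into $k$ between that time and $u$. Thus $L_k(t_p,t_q)\ge s_k\ge\sigma_p$.
- Otherwise, all time lost by $\pi$ in $[t_p,e_p]$ counts toward $L_k$. This time equals
$$
e_p-t_p-\big(B_k^\pi(e_p)-B_k^\pi(t_p)\big)=\sigma_p+Y_k(t_p)-Y_k(e_p)\ge\sigma_p+Y_k(t_p).
$$

In both cases,
$$
\sigma_p\le L_k(t_p,t_q)+\max\{0,-Y_k(t_p)\}.
$$
The last term vanishes unless $p=i$. Sum over all such pairs, noting that the intervals belonging to one class do not overlap. Only the last visit to each class is left out, and these visits contribute at most $S$ in total. This proves (6).

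If visit $i$ is the first visit or $t_i>e_{i-1}$, then every $Y_k(t_i)$ is nonpositive and (7) holds. Otherwise class $k_{i-1}\ne k_i$ is empty at $t_i$, so its lead is nonpositive. Each of the other $m-2$ classes $k\ne k_i$ satisfies
$$
Y_k(t_i)\le W_k(t_i)\le W_{k_i}(t_i)\le W_{k_i}^\pi(t_i),
$$
where the last step uses the anchor property. This proves (7). ∎

To show the **workload bounds**, note that $W(t)=0$ if $t$ lies in no visit. Otherwise, since $\ell^\pi(t)-\ell^\pi(t_i)\ge L(t_i,t)$, Lemma 1 gives
$$
Y(t)\le Y(t_i)-Y_{k_i}(t_i)+S\le(m-2)W_{k_i}^\pi(t_i)+S .
$$
This proves (4) and the first inequality in (3).

To show the **lag bound** (2), let $m=2$ and suppose that $B(u+S)<B^\pi(u)$ for some $u$. Stop $\pi$ at $u$ and put $t=u+S$. Then $Y>0$ throughout $[u,t]$, so $t$ lies in a visit. By (7), the last anchor satisfies $Y(t_i)\le Y_{k_i}(t_i)\le0$, and therefore $t_i<u$. The stopped schedule loses all of $[u,t]$, and none of that time is counted in $L$. Hence
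$$
\ell^\pi(t)-\ell^\pi(t_i)\ge L(t_i,t)+S .
$$
With (6), this yields $Y(t)\le Y(t_i)-Y_{k_i}(t_i)\le0$, a contradiction.

To show the **delay bound**, integrate (2):
$$
\int_0^T\big(W(t)-W^\pi(t)\big)\,dt\le\int_0^T\big(B(t+S)-B(t)\big)\,dt\le S\,A(T+S). \tag{8}
$$
Letting $T\to\infty$ and using (1) gives the second inequality in (3).

To show the **$O(\sqrt n)$ regret bound**, we count large batches, in the spirit of [10]. Let $x=\sqrt{mnws_{\max}}$ and $t\in[t_j,e_j]$. Let $i\le j$ be the last visit with $Y(t_i)\le x$. Again, visits $i,\dots,j$ follow one another without a break. Each of the visits $i+1,\dots,j$ begins with $W\ge Y>x$, so it serves more than $x/m$ work. There are at most $mnw/x$ such visits. Therefore
$$
Y(t)\le x+s_{\max}(1+mnw/x)=2x+s_{\max}.
$$
The lead is positive only during visits, whose total duration is at most $n(w+s_{\max})$. By (1), the regret is at most $(1+s_{\max}/w)(2x+s_{\max})=O(\sqrt n)$.

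#### 3.2.2 Lower bound for two classes

For identical vehicles, the vehicle in position $j=0,1,\dots$ of the crossing sequence starts at a time $b$ satisfying
$$
b=jw+\ell^\pi(b). \tag{9}
$$
Hence the difference between the mean delays of two schedules equals the difference between their average lost times at the starts.

Fix a deterministic policy with preview $\tau$, and fix $\epsilon\in(0,w]$. Put
$$
J=\lceil2S/\epsilon\rceil,\qquad J'=\lceil J+1+\tau/w\rceil,\qquad T^*=J(w+\epsilon).
$$
In the input $I_q$, there are $J'$ class-2 vehicles at time $0$, and $N$ class-1 vehicles at the times
$$
iw+\epsilon\min\{i,q\},\qquad 0\le i<N .
$$
We will let $N\to\infty$.

Run the policy on $I_N$. Let $T$ be its first class-2 start if this occurs by $T^*$, and let $T=T^*$ otherwise. For large $N$, this time does not depend on $N$. Set
$$
q=\Big\lfloor\frac{T+\tau}{w+\epsilon}\Big\rfloor+1\le J'.
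$$
The inputs $I_q$ and $I_N$ agree up to time $T+\tau$, so the policy acts identically on them up to time $T$. We use $I_q$. Before $T$ the policy serves only class 1, so
$$
\ell(t)\ge\epsilon\Big\lfloor\frac t{w+\epsilon}\Big\rfloor\qquad(t\le T).
$$

*Case 1: a class-2 vehicle starts at $T$.* The policy loses the interval $[T-s_2,T]$, and it loses a further $s_1$ before its next class-1 start. At all but a bounded number of starts, its lost time is therefore at least
$$
S+\epsilon\Big\lfloor\frac{T-s_2}{w+\epsilon}\Big\rfloor\ge S+q\epsilon-\epsilon\Big(2+\frac{\tau+s_2}w\Big).
$$
Compare this with serving class 1 on arrival and class 2 at the end. That schedule has lost time at most $q\epsilon$ at $N$ starts, and at most $q\epsilon+s_2$ at the other $J'$. As $N\to\infty$, the regret has lower limit at least $S-\epsilon(2+(\tau+s_2)/w)$.

*Case 2: no class-2 vehicle starts by $T^*$.* The lost time of the policy is at least $J\epsilon\ge2S$ at all but a bounded number of starts. Compare this with serving class 2 first and starting class-1 vehicle $i$ at time $S+J'w+iw$. That schedule is feasible because $J'w\ge q\epsilon$, and its lost time is at most $S$ at every start. The regret has lower limit at least $S$.

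Letting $\epsilon\downarrow0$ completes part (i).

#### 3.2.3 Lower bounds for more classes

All remaining lower bounds use one family of inputs. Fix an integer $f\ge2$ and a positive multiple $y$ of $w$, and put $\eta=s_{\min}/f$. Platoon $i$ has class $\kappa_i$ and consists of $y/w$ vehicles arriving at times $\alpha_i,\alpha_i+w,\dots$, where
$$
\alpha_1=\tau+w,\qquad \alpha_{i+1}=\alpha_i+y+s_{\kappa_i}-\eta .
$$
The gaps are slightly too short to allow one switchover per platoon. We divide the platoons into consecutive *frames* of $f$ platoons, the last of which may be incomplete.

**Lemma 2.** *Suppose that every frame except possibly the last contains two platoons of the same class. The final platoon may have any length. Then*
$$
\overline D^*\le y+2fs_{\max},\qquad H^*\le y+2fs_{\max}+w .
$$

*Proof.* In each frame except the last, choose two successive platoons of one class. Postpone the earlier one so that it immediately precedes the later one. Keep the last frame in arrival order.

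If a frame begins with platoon $i$, begin processing it at time $\alpha_i+y+fs_{\max}$. Serve its platoons one after another in the new order. Precede each by the switchover time of its class, except for the second platoon of the chosen pair. For a frame other than the last, this takes at most
$$
fy+\sum_{p=i}^{i+f-1}s_{\kappa_p}-s_{\min}=\alpha_{i+f}-\alpha_i,
$$
so the frames do not overlap. A platoon moves forward by at most one place. Thus platoon $i+r$ starts no earlier than $\alpha_i+ry+fs_{\max}\ge\alpha_{i+r}$, and the schedule is feasible.

Arrivals are at least $w$ apart, and the pauses within a frame total at most $fs_{\max}$. Hence, for every $j$, the $j$th start is at most $x=y+2fs_{\max}$ later than the $j$th arrival. This gives the delay bound.

For the peak, let $B^0$ be the cumulative service obtained by serving every vehicle on arrival, ignoring switchovers. Then $A(t)\le B^0(t)+w$, while our schedule has $B(t)\ge B^0(t-x)\ge B^0(t)-x$. ∎

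Now fix a policy with preview $\tau$, and put $d_i=\alpha_i-\tau-w$. Its starts up to time $d_i$ do not depend on platoons $i,i+1,\dots$. Call class $k$ *covered* at $d_i$ if either of the following holds:

- the last vehicle started by time $d_i$ (the fictitious one, if there is none) has class $k$;
- there is a class-$k$ platoon among $1,\dots,i-1$, and no vehicle of the latest such platoon has started by $d_i$.

Call platoon $i$ a *hit* if $\kappa_i$ is covered at $d_i$.

**Lemma 3.** *The number of classes covered at $d_i$ is at most $1+(W(d_i)+\tau+w)/y$. After $N$ platoons,*
$$
W(d_{N+1})\ge N\eta-\sum_{\text{hits }i\le N}s_{\kappa_i}-S-\tau-w. \tag{10}
$$

*Proof.* All but at most $\tau+w$ of the work of platoons $1,\dots,i-1$ has arrived by $d_i$. All covered classes but one have an unstarted platoon of work $y$. This proves the first claim.

Let $i<i'$ be successive non-hits of class $k$. The last vehicle started by $d_i$ is not of class $k$. By $d_{i'}$, the policy has started a class-$k$ platoon of index at least $i$, and that platoon arrived after $d_i$. So a run of class $k$ begins in $(d_i,d_{i'}]$, preceded by a pause of at least $s_k$. Different pairs give different runs. Hence
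$$
\ell(d_{N+1})\ge\sum_{\text{non-hits }i\le N}s_{\kappa_i}-S .
$$
Moreover, $d_{N+1}=Ny+\sum_{i\le N}s_{\kappa_i}-N\eta$ and $A(d_{N+1})\ge Ny-\tau-w$. Substituting into $W(t)=A(t)-t+\ell(t)$ gives (10). ∎

To show the **deterministic ratio** $m-1$, take $f=m+1$. Every complete frame then repeats a class, so Lemma 2 applies. Let $N$ be the least multiple of $f$ with $N\eta\ge(m-1)y+S$. As in the classical adversary for paging [12], we request what the policy has just given up: $\kappa_i$ is an uncovered class whenever one exists, and is arbitrary otherwise.

Either all $m$ classes are covered at some $d_i$ with $i\le N$, or there are no hits. In both cases, Lemma 3 gives an index $i\le N+1$ with
$$
W(d_i)\ge(m-1)y-\tau-w. \tag{11}
$$
On the other hand, $H^*\le y+O(1)$ and $n=Ny/w=O(y^2)$. Letting $y\to\infty$ shows that $c\ge m-1$.

To show the **$\Omega(\sqrt n)$ regret bound**, let $n$ be large. Choose the largest multiple $y$ of $w$ with $Ny\le nw/4$, where $N$ is as above. Then $y=\Theta(\sqrt n)$. Run the same construction up to the first index $i$ satisfying (11). Make platoon $i$ the final platoon, of any class, and put all remaining vehicles in it. There are at least $3n/4$ of them.

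Write $G=\alpha_i-(i-1)y$. For $j\ge(i-1)y/w$, the arrival in position $j$ occurs at time $jw+G>d_i$. By (11) and $A(d_i)\le(i-1)y$,
$$
\ell(d_i)=d_i-A(d_i)+W(d_i)\ge G+(m-1)y-2(\tau+w).
$$
The $j$th start is never earlier than the $j$th arrival. For these $j$, it therefore occurs after $d_i$, and by (9) it is at least $(m-1)y-2(\tau+w)$ later than the $j$th arrival. With Lemma 2 and $m\ge3$,
$$
\overline D-\overline D^*\ge\tfrac34(m-1)y-y-O(1)\ge\tfrac12y-O(1).
$$
This completes part (ii).

To show the **randomized lower bound**, we may assume $m\ge4$. Let $s_k=s$, $h=\lfloor\sqrt m\rfloor$ and $f=h+1$. Use $F=\lceil2\sqrt m\,y/s\rceil$ independent frames. In each frame, draw the first $h$ classes uniformly without replacement, and draw the last class uniformly from those $h$. Lemma 2 applies to every outcome, and the times $d_i$ are deterministic.

Let $\mu$ be the expected peak of the policy, averaged over both the input and the policy's choices. By Lemma 3, the expected number of classes covered at any $d_i$ is at most
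$$
z=1+(\mu+\tau+w)/y .
$$
Condition on the earlier platoons and on the policy's choices. Then $\kappa_i$ is uniform on at least $m/2$ classes at the first $h$ places of a frame, and on $h$ classes at the last place. The expected number of hits per frame is therefore at most
$$
z\Big(\frac{2h}m+\frac1h\Big)\le\frac{4z}{\sqrt m}.
$$
By (10),
$$
\mu\ge Fs\Big(1-\frac{4z}{\sqrt m}\Big)-S-\tau-w .
$$
If $z\le\sqrt m/8$, this gives $\mu\ge\sqrt m\,y-O(1)$. Otherwise, the definition of $z$ gives $\mu\ge(\sqrt m/8-1)y-O(1)$. In either case, some fixed input has
$$
\mathrm E[H]\ge(\sqrt m/8-1)y-O(1),\qquad H^*\le y+O(1),\qquad n=O(y^2).
$$
Letting $y\to\infty$ proves the lower bound in part (iii). The upper bound (5) is proved in Section 4.

#### 3.2.4 Poisson arrivals

We now prove Corollary 1. The proofs of (2) and (8) involve only a bounded time interval, so they apply to infinite inputs with finitely many arrivals in each bounded interval.

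Cyclic MS is the classical cyclic polling system with exhaustive service and deterministic total switchover time $S$. For $\rho<1$ it is ergodic. The pseudo-conservation law of Boxma and Groenendijk [13] states that its stationary mean waiting times $\omega_k$ satisfy
$$
\sum_k\rho_k\omega_k=\frac{\rho V}{1-\rho}+\frac{\rho S}2+\frac{S(\rho^2-\rho_1^2-\rho_2^2)}{2(1-\rho)} .
$$
The left side is the mean work of waiting vehicles, and $V$ is the mean residual work in service. Their sum is $W^\circ+\rho S/2$, which is almost surely the time-average workload.

Since $A(T+S)/T\to\rho$ almost surely, (8) for cyclic MS gives the lower bound for all schedules at once. Applying (8) to MS, with cyclic MS as the competitor, gives the last claim. ∎

## 4. Implementation and analysis of the randomized policy

This section proves (5). The policy first groups vehicles with almost as few switchovers as a clairvoyant schedule. It then recovers the difference by merging groups in a random set of classes. The first step is a reordering buffer in the sense of [14]. Charging its decisions to an offline solution with a smaller buffer is an idea from that literature; see [15]. Here, however, a constant-factor bound on the number of switchovers would not suffice, because any persistent excess accumulates as workload.

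### 4.1 Implementation

Put $g=\lceil\sqrt m\,\rceil$, and partition the classes into $g$ *groups* of at most $g$ classes each. Some groups may be empty. Arrivals are processed one at a time in list order, and pass through three bookkeeping stages. The stages use a parameter $\Lambda\ge w$, specified below.

**Pool.** An arriving vehicle enters the pool unless its class is *open*. Let $P_k$ be the pooled work of class $k$. Whenever no class is open and $\sum_kP_k>36g\Lambda$, make a *release* as follows.

- *Long release.* If some $P_k>2\Lambda$, release all pooled vehicles of the first such class and open that class. Later arrivals of the class join this release directly. The class closes, and the release ends, as soon as more than $\Lambda$ work of other classes has arrived since it opened.
- *Short release.* Otherwise, choose $k$ with probability proportional to $P_k$ and release all its pooled vehicles. The release ends at once.

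**Holding stage.** An *epoch* ends after every $3m$ short releases. For each epoch, choose one group uniformly, independently of everything else.

- A short release is held if its class is in the chosen group and nothing of that class is already held.
- Every other release is forwarded as a *batch*. If a release of the same class is held, it goes at the front of that batch. We call this a *merge*.
- At the end of an epoch, each held release is forwarded as its own batch.

**Exit queue.** Forwarded vehicles are served first-in-first-out. With the first vehicle of each batch, a dummy job of length $s$ is inserted ahead of it. This queue never idles while it contains a job.

It remains to set $\Lambda$. At each arrival, let $\Lambda$ be the least number $2^rw$, with $r\ge0$ an integer, that is at least the optimal peak for the vehicles seen so far. This optimum can be found by a finite search over crossing orders. Deleting vehicles from a schedule preserves feasibility and does not increase the workload, so $\Lambda$ never decreases.

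A *phase* ends just before an arrival that increases $\Lambda$ is processed. It also ends by *time-out* if the $j$th vehicle of the input is not followed by another within time $j(w+s)$. At the end of a phase, any open class is closed, and all held and pooled vehicles are forwarded in at most $m$ batches. The first two stages then restart.

The policy serves every vehicle, preserves the order within each class, and uses no preview. The phases depend only on the input.

### 4.2 Analysis

**Storage.** A short release removes at least $w$ from the pool. A long release removes more than $2\Lambda$, and at most $\Lambda+w\le2\Lambda$ enters before it ends. Hence the pool never exceeds $36g\Lambda+w$. The holding stage contains at most $g$ short releases. Together, the two stages hold at most $(38g+1)\Lambda$ work.

**Paid releases.** Fix a phase and regard its vehicles as an input on their own. Fix a schedule $\pi$ for this input with $H^\pi\le\Lambda$. Call a release *paid* if it contains the last vehicle of a run of $\pi$, and the next run of $\pi$ starts before the release ends.

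Every long release that closes normally is paid. Suppose it has class $k$ and lasts from $t$ to $e$. Since $P_k>\Lambda\ge W^\pi(t)$, schedule $\pi$ has started one of its vehicles before $t$. More than $\Lambda$ work of other classes arrives in $[t,e]$, so $\pi$ starts one of those vehicles in $[t,e)$. The run containing the former vehicle has ended by then. The last vehicle of that run arrived before $e$ and does not precede the former vehicle, so it belongs to the release.

Next consider a short release of class $k$ at time $t$. If $P_k>W_k^\pi(t)$, then $\pi$ has started a pooled class-$k$ vehicle before $t$. If, in addition, the last vehicle started by $\pi$ before $t$ is not of class $k$, the release is paid by the same reasoning. The classes failing the first condition have total pooled work at most $\Lambda$. At most one class fails the second, and its pooled work is at most $2\Lambda$. Therefore, conditionally on the past,
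$$
\Pr\{\text{a short release is unpaid}\}\le\frac{3\Lambda}{36g\Lambda}=\frac1{12g}. \tag{12}
$$

**Merges compensate for unpaid releases.** Let $U_r$ and $M_r$ be the numbers of unpaid short releases and of merges in epoch $r$. By (12), the conditional mean of $U_r$ given the earlier epochs is at most $m/(4g)$. Since $U_r\le3m$ and $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{U_r/(3m)}$ is at most $1+1/(6g)$.

The pool does not depend on the chosen groups. Condition also on its evolution during epoch $r$, and suppose that the epoch is completed. Let $n_k$ be the number of short releases of class $k$ in the epoch. If $k$ is in the chosen group, all but at most one of these take part in merges, which yields at least $\lfloor n_k/2\rfloor$ merges. Since
$$
\sum_k\lfloor n_k/2\rfloor\ge\frac{3m-m}2=m,
$$
the conditional mean of $M_r$ is at least $m/g$. Also $M_r\le3m$, and $e^{-x}\le1-x/2$ on $[0,1]$. So the conditional mean of $e^{-M_r/(3m)}$ is at most $1-1/(6g)$. Combining the two estimates,
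$$
\mathrm E\Big[e^{(U_r-M_r)/(3m)}\,\mathbb I\{\text{epoch }r\text{ is completed}\}\ \Big|\ \text{earlier epochs}\Big]\le1. \tag{13}
$$

Let $Z\ge0$ be the largest sum of $U_r-M_r$ over a possibly empty range of consecutive completed epochs within one phase, maximized over all phases. A phase has no more completed epochs than vehicles, so there are at most $n^2$ possible nonempty ranges. Iterating (13) over each range and summing gives $\mathrm E[e^{Z/(3m)}]\le1+n^2$. By Jensen's inequality,
$$
\mathrm E[Z]\le3m\ln(1+n^2). \tag{14}
$$

**Load in a time window.** Still within one phase, fix an interval $[u,t]$. Let $\Delta$ be the time lost by $\pi$ in this interval. Let $U$ and $M$ count the unpaid short releases and the merges in it. At most two epochs are only partly included or are incomplete, so $U-M\le Z+6m$.

The work arriving in $[u,t]$ is at most $t-u-\Delta+\Lambda$, because $W^\pi(t)\le\Lambda$. With the storage bound, the work forwarded in $[u,t]$ is at most
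$$
t-u-\Delta+40g\Lambda .
$$

Among the releases begun in $[u,t]$, at most $m$ contain a vehicle that arrived before $u$. At most one is a long release that has not closed normally by $t$. Each other paid release identifies its own switchover of $\pi$ inside $[u,t]$. The number of releases is thus at most
$$
\Delta/s+m+1+U .
$$
The number of batches begun in $[u,t]$ is at most this number, minus $M$, plus $g$ for releases already held at $u$, plus $m$ for the end of the phase. Each batch adds a dummy job of length $s$. Since $g+1\le2m$, we obtain
$$
\big(\text{load sent to the exit queue in }[u,t]\big)-(t-u)\le40g\Lambda+s(10m+Z). \tag{15}
$$

**Combining the phases.** Suppose the exit queue is nonempty at time $t$. Let $u\le t$ be the last time at which the left limit of its content is zero. Its content at $t$ equals the load received in $[u,t]$ minus $t-u$.

The exit queue is empty just before a time-out, because the first $j$ vehicles generate a load of at most $j(w+s)$. A time-out in $[u,t]$ can therefore occur only at $u$. Apart from a phase ending in this way, the phases meeting $[u,t]$ have distinct values of $\Lambda$.

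Every value of $\Lambda$ has the form $2^rw$ and is at most $2H^*$, and $H^*\le nw$. Hence at most $3+\log_2n$ phases meet $[u,t]$, and their parameters sum to at most $6H^*$. Split $[u,t]$ at the ends of these phases and sum (15). Then add the work in the first two stages, which is at most $80gH^*$. This gives
$$
H\le320\,gH^*+s\,(3+\log_2n)(10m+Z).
$$
Taking expectations and using (14) proves (5), and completes the proof of Theorem 1. ∎

## 5. Concluding remarks

For two conflicting classes, knowledge of the future improves the work-weighted mean delay of MS by at most $\theta_{12}+\theta_{21}-\theta_{11}-\theta_{22}$, on every arrival sequence. No deterministic policy with finite preview guarantees a smaller gap. A third class removes this protection: the worst-case deterministic regret grows as $\sqrt n$ for identical vehicles, although MS remains the best deterministic policy for the peak workload in the competitive sense. Randomization lowers the order of the ratio from $m$ to $\sqrt m$ in the symmetric case. The constant in (5) is far too large for this to matter at a physical intersection, so that result is of theoretical interest.

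The model does not cover movements that can cross simultaneously, or, for $m\ge3$, switchover times that depend on both classes. It would also be useful to know the best randomized regret for two classes, and whether the value of foresight stays bounded for three Poisson streams near capacity.

## References

[1] X. Cheng, W. Tang, M. Yang, and L. Jin, "Vehicle sequencing at signal-free intersections: Analytical performance guarantees based on PDMP formulation," arXiv:2303.11646, 2023.

[2] D. Miculescu and S. Karaman, "Polling-systems-based autonomous vehicle coordination in traffic intersections with no traffic signals," arXiv:1607.07896, 2016.

[3] R. W. Timmerman and M. A. A. Boon, "Platoon forming algorithms for intelligent street intersections," arXiv:1901.04583, 2019.

[4] H. Levy, M. Sidi, and O. J. Boxma, "Dominance relations in polling systems," *Queueing Systems*, vol. 6, pp. 155–172, 1990.

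[5] M. Hofri and K. W. Ross, "On the optimal control of two queues with server setup times and its analysis," *SIAM Journal on Computing*, vol. 16, pp. 399–420, 1987.

[6] Z. Liu, P. Nain, and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, pp. 59–83, 1992.

[7] M. I. Reiman and L. M. Wein, "Dynamic scheduling of a two-class queue with setups," *Operations Research*, vol. 46, pp. 532–547, 1998.

[8] J. Xu and N. Gautam, "On competitive analysis for polling systems," arXiv:2001.02530, 2020.

[9] S. Divakaran and M. Saks, "An online algorithm for a problem in scheduling with set-ups and release times," *Algorithmica*, vol. 60, pp. 301–315, 2011.

[10] A. Mäcker, M. Malatyali, F. Meyer auf der Heide, and S. Riechers, "Non-clairvoyant scheduling to minimize max flow time on a machine with setup times," arXiv:1709.05896, 2017.

[11] J. R. Perkins and P. R. Kumar, "Stable, distributed, real-time scheduling of flexible manufacturing/assembly/disassembly systems," *IEEE Transactions on Automatic Control*, vol. 34, pp. 139–148, 1989.

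[12] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, pp. 202–208, 1985.

[13] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *Journal of Applied Probability*, vol. 24, pp. 949–964, 1987.

[14] H. Räcke, C. Sohler, and M. Westermann, "Online scheduling for sorting buffers," in *Proc. European Symposium on Algorithms*, 2002.

[15] M. Englert and M. Westermann, "Reordering buffer management for non-uniform cost models," in *Proc. International Colloquium on Automata, Languages and Programming*, 2005.
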